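\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Prob{\mathrm{Prob}}
\def\U{\mathcal U}
\def\N{\mathcal N}
\def\Oh{\mathcal O}
\def\T{^{\rm T}}
\def\one{\mathbf 1}
\def\su{\mathsf u}
\def\seg{\mathsf{seg}}
\def\dx{\Delta x}
\def\ds{\Delta s}

\title{\bf Solving Gaussian Linear Programs by Path Following:\\
Sharp Iteration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.\quad}
We consider Gaussian linear programs with $n$ variables and
proportionally many constraints, conditioned to be solvable. With
probability tending to one, the Mizuno--Todd--Ye predictor-corrector
method takes $n^{3/8}$ iterations on them, up to logarithmic factors,
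and no other choice of directions in its neighborhood of the central
path does better. For wide two-sided neighborhoods the exact exponent
is $1/4$. Thus feasible path-following methods beat their
$\sqrt n$ bound on these well-conditioned programs, but still need
polynomially many iterations.}
\end{quote}

\section{Introduction}

A triple $d=(A,b,c)$, with $A\in\R^{m\times n}$, $b\in\R^m$ and
$c\in\R^n$, defines the linear programs
\[
 \text{(P)}\ \ \min\{c\T x: Ax=b,\ x\ge0\},\qquad
 \text{(D)}\ \ \max\{b\T y: A\T y+s=c,\ s\ge0\}.
\]
Path-following interior-point methods halve the duality gap $x\T s$
in $\Oh(\sqrt n)$ iterations. The number of halvings needed to reach
the optimal basis is controlled by the logarithm of a condition number
$\mathcal K(d)$~\cite{CC1,CC2}. Cheung and Cucker~\cite{CC3} proved
that this logarithm has expectation $\Oh(\log n)$ when $d$ is Gaussian
and conditioned to be solvable. The resulting average bound is
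$\Oh(\sqrt n\log n)$ iterations, and similar bounds hold in other
random models~\cite{AJPY,HB}. These results use randomness to control
the logarithm. The factor $\sqrt n$ is inherited from the worst case.

That factor is not observed in practice, and one would like to know
what replaces it on random data. Mizuno, Todd and Ye~\cite{MTY} argued
heuristically, by treating the scaled null space at each iteration as
uniformly random. They anticipated $n^{1/4}$ for their
predictor-corrector method and $\log n$ for wide neighborhoods.
Sonnevend, Stoer and Zhao~\cite{SSZ} estimated the number of
iterations by a curvature integral and obtained upper bounds with
exponents $1/4$ and $3/8$ for certain structured classes. Dedieu,
Malajovich and Shub~\cite{DMS} bounded the average Euclidean curvature
of the central path, which is a different quantity. The known lower
bounds~\cite{SSZ,TY,DNT,ABGJ} rest on specially constructed programs,
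and Dunagan, Spielman and Teng~\cite[\S1.7]{DST} asked whether a lower
bound $n^{\epsilon}$ can hold for well-conditioned ones.

In this paper we determine the factor in the model of~\cite{CC3}, for
$m$ proportional to $n$. Up to logarithms it is $n^{3/8}$ for the
predictor-corrector method (Theorem~\ref{th:mty}) and $n^{1/4}$ for the
best polygonal path in a wide two-sided neighborhood
(Theorem~\ref{th:seg}). Neither long Newton steps nor high-order
predictors remove the factor $n^{1/4}$ (Theorem~\ref{th:other}). So
both anticipated bounds fail in this model, and the question
of~\cite{DST} is answered by most of the programs that~\cite{CC3}
shows to be well conditioned.

\section{Statement of the Main Results}

Products, quotients and inequalities of vectors are taken
componentwise, $\one$ is the vector of ones, and $\|\ \|$ is the
Euclidean norm. Let $W=\ker A$, let $\bar b\in W^\perp$ solve
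$A\bar b=b$, and let $\bar c=P_Wc$ be the orthogonal projection of $c$
on $W$. A {\em feasible pair} is a pair $x,s\ge0$ with
$x\in\bar b+W$ and $s\in\bar c+W^\perp$. We put $\mu=x\T s/n$ and call
\[
   \frac{x\T s}{\|\bar b\|\,\|\bar c\|}
\]
its {\em relative gap}. The pair is {\em central} if $xs=\mu\one>0$.
We use the following sets of feasible pairs:
\begin{gather*}
 \N_2(\beta)=\{\|xs-\mu\one\|\le\beta\mu\},\\
 \N^+(\Gamma)=\{xs\le\Gamma\mu\one\},\qquad
 \N^-(\Gamma)=\{xs\ge\mu\one/\Gamma\}.
\end{gather*}
A {\em Newton step} moves from $(x,s)$ to $(x,s)+\alpha(\dx,\ds)$, where
\[
 \dx\in W,\qquad \ds\in W^\perp,\qquad
 s\,\dx+x\,\ds=\nu\mu\one-xs,\qquad \alpha,\nu\in[0,1].
\]
It multiplies $\mu$ by $1-\alpha(1-\nu)$. An iteration of the
{\em predictor-corrector method} starts in $\N_2(1/4)$. It takes the
longest step with $\nu=0$ (the predictor) that stays in $\N_2(1/2)$,
and then the step with $\alpha=\nu=1$. It is known
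(\cite{MTY},~\cite[Ch.~5]{W}) that the second step stays in
$\N_2(1/2)$ and ends in $\N_2(1/4)$, and that the predictor has
\begin{equation}\label{eq:step}
 \alpha\ge\min\Big\{\tfrac12,\ \big(\mu/(8\|\dx\,\ds\|)\big)^{1/2}\Big\}.
\end{equation}

Throughout, $\eta\in(0,1/2]$ is fixed, $n$ is large,
\[
   \eta n\le m\le(1-\eta)n,\qquad L=\ln n .
\]
The letter $C$ denotes positive constants depending only on $\eta$. We
write $f\lesssim g$ for $f\le L^Cg$, and $f\approx g$ for
$g\lesssim f\lesssim g$.

\begin{definition}
Let the entries of $d$ be independent standard normal variables, and
let $\U$ be the event that $d$ has a unique optimal basis. A property
holds {\em typically} if its probability conditioned on $\U$ is at
least $1-C/L$.
\end{definition}

Up to a null set, $\U$ is the event that a feasible pair exists.

\begin{theorem}\label{th:mty}
Typically, the following holds for the predictor-corrector method
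started at any pair in $\N_2(1/4)$ with relative gap in $[1,n^{10}]$.
\begin{enumerate}
\item[\rm(i)] It needs $\gtrsim n^{3/8}$ iterations to reach relative
gap $1/n$.
\item[\rm(ii)] After $\lesssim n^{3/8}$ iterations the relative gap is
below $1/n$, and the set $\{i: x_i/\|\bar b\|>s_i/\|\bar c\|\}$ is the
optimal basis.
\end{enumerate}
\end{theorem}

The lower bound is geometric and persists under warm starts. Let
$\seg(\N,\varepsilon)$ be the least number of segments in a polygonal
path in $\N$ that joins a pair of relative gap $\ge\varepsilon$ to a
pair of relative gap $\le\varepsilon/2$. The path may be chosen with
full knowledge of the solution.

\begin{theorem}\label{th:seg}
Typically, for all $1/n\le\varepsilon\le L^{-C}$ and all $\Gamma\ge2$,
\begin{gather*}
 \seg(\N_2(1/2),\varepsilon)\approx(n\varepsilon)^{3/8},\\
 \Gamma^{-3/4}(n\varepsilon)^{1/4}\lesssim
 \seg(\N^+(\Gamma),\varepsilon)\lesssim(n\varepsilon)^{1/4}.
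\end{gather*}
The last upper bound is attained inside $\N^+(2)\cap\N^-(2)$.
\end{theorem}

No such lower bound holds for $\N^-(2)$, which contains the chord
between the central pairs for $\mu$ and $\mu/2$. Newton steps, however,
cannot exploit these chords.

\begin{theorem}\label{th:other}
Typically, for all $\Gamma\ge2$ and $D\ge1$, going from a pair in
$\N^+(\Gamma)$ of relative gap $1$ to relative gap $1/n$ requires
\begin{enumerate}
\item[\rm(i)] $\gtrsim\Gamma^{-3/4}n^{1/4}$ Newton steps with iterates
in $\N^-(\Gamma)$, however $\alpha$ and $\nu$ are chosen;
\item[\rm(ii)] $\gtrsim(D\Gamma)^{-3}n^{1/4}$ polynomial arcs of degree
at most $D$ contained in $\N^+(\Gamma)\cap\N^-(\Gamma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The results are asymptotic, and the powers of $L$ are not optimized.
They concern feasible primal-dual trajectories, and the cost of finding
a starting pair is not counted. We claim nothing about infeasible or
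self-dual embedding methods, or about methods such as~\cite{JKZ} that
recenter by solving a nonlinear equation.
\end{remark}

\section{Proof of the Main Results}

At relative gap $\varepsilon\le1$, about $k=\sqrt{n\varepsilon}$ indices
have not yet become clearly basic or nonbasic. The lower bounds come
from showing that every well-centered pair is very close to the optimal
vertex of a slightly shrunken program. That program is still almost
Gaussian, and near its vertex the objective function is nearly flat
(Proposition~\ref{pr:key}). The upper bounds come from the distribution
of a single central pair (Proposition~\ref{pr:up}).

An event holds {\em with overwhelming probability} (w.o.p.) if it fails
with probability at most $e^{-L^2/C}$. We may intersect $n^C$ such
events. Standard tail bounds for binomial, Gaussian and $\chi^2$
variables, for random unit vectors and for the extreme singular values
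of Gaussian matrices~\cite{V} are used without comment. We also use
that, for a standard Gaussian $p\times q$ matrix $H$ with $p\le q$ and
a fixed vector $\zeta$,
\begin{equation}\label{eq:chi}
 \|H^\dagger\zeta\|^2\ \text{ is distributed as }\
 \|\zeta\|^2/\chi^2_{q-p+1},
\end{equation}
where $H^\dagger$ is the pseudoinverse. Positive and negative parts are
denoted by $v^+,v^-\ge0$.

\subsection{A symmetric model and the group action}

Our statements depend only on
$(W,\bar b/\|\bar b\|,\bar c/\|\bar c\|)$, whose law is the unique
orthogonally invariant one. We may therefore use the following
{\em symmetric model}, and we do so unless we say otherwise. A program
is a pair $d=(W,\gamma)$, with $W$ a uniform subspace of dimension
$n-m$ and $\gamma\sim N(0,I/n)$ independent of it. We set
$\bar b=P_{W^\perp}\gamma$ and $\bar c=P_W\gamma$, so that the linear
constraints read
\[
  x\in\gamma+W,\qquad s\in\gamma+W^\perp .
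\]
Exchanging $W$ and $W^\perp$ exchanges (P) and (D). W.o.p.\ both
$\|\bar b\|$ and $\|\bar c\|$ lie in $[1/C,C]$, and then the gap
$x\T s$ is the relative gap up to a bounded factor.

A sign vector $\su\in\{-1,1\}^n$ acts by $\su(d)=(\su W,\su\gamma)$.
On Gaussian triples it flips columns of $A$ and entries of $c$. For
$|B|=m$, let $N$ be the complement of $B$, and let $x^B,s^B$ be the
solutions of the linear constraints that vanish on $N$ and on $B$,
respectively. The next lemma is the main device
of~\cite[\S\S3.2--3.3]{CC3}.

\begin{lemma}\label{l:sign}
Fix $B$, let $d$ be unconditioned, and let
$\su=\mathrm{sign}(x^B+s^B)$. Then $\su(d)$ has the law of a program
conditioned to have optimal basis $B$. Moreover
$\Prob\{\U\}=\binom nm2^{-n}$, and conditioning on $\U$ does not change
the law of a sign-invariant function of $d$.
\end{lemma}

\begin{proof}
The action preserves the law of $d$. Almost surely, $\su$ is the only
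sign vector that makes $B$ optimal.
\end{proof}

\subsection{Rigidity at the optimal basis}

We begin with a form of the Kashin--Garnaev--Gluskin estimate and of
the null space property of compressed sensing (see~\cite{FR}).

\begin{lemma}\label{l:gauss}
Let $H$ and $F$ be independent standard Gaussian matrices of sizes
$p\times(p+1)$ and $\ell\times(p+1)$, with $\eta n-1\le p\le n$ and
$L^4\le\ell\le n$. W.o.p.\ the following hold for all $z\in\R^{p+1}$,
where $M=\|Hz\|_1$.
\begin{enumerate}
\item[\rm(i)] $\|(Hz)_J\|\le M/(2\sqrt j)+L^2\sqrt j\,\|z\|$ whenever
$1\le|J|=j\le n/L^4$.
\item[\rm(ii)] $\|Fz\|\lesssim\sqrt\ell\,\|z\|+M/\sqrt\ell$ and
$\ell\|z\|\lesssim\|(Fz)^-\|_1+M$.
\item[\rm(iii)] The matrix $\binom HF$ has a left inverse whose columns
have norm $\lesssim\ell^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j\le n/L^4$ and let $K=j\lceil L^3\rceil$. For each set $J$ of $j$
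rows fix a set $I\supset J$ of $K$ rows. Let $H'$ consist of the rows
outside $I$, and let $E_J=\ker H'$, which has dimension $K+1$. Let
$Z_J$ be the set of vectors $H'^\dagger\zeta$, where $\zeta$ has $j$
entries $\pm1/j$ and all others zero. Over all $J$ there are at most
$(2n^2)^j$ such vectors. By~\eqref{eq:chi}, w.o.p.\ all have norm at
most $\rho=(2/(jK))^{1/2}$.

Given $z$, let $J$ index the $j$ largest entries of $|Hz|$. Then
$\|H'z\|_1\le M$ and $\|H'z\|_\infty\le M/j$, so $H'z$ is $M$ times a
convex combination of the vectors $\zeta$. Hence
\begin{equation}\label{eq:dec}
 z=z_0+Mz_1,\qquad z_0\in E_J,\quad\|z_0\|\le\|z\|,\quad
 z_1\in\mathrm{conv}\,Z_J .
\end{equation}

(i) It suffices to treat this $J$. The rows $H_J$ are independent of
$H'$. Except with probability $e^{-jL^2/C}$, union bounds included,
$H_J$ has norm at most $C\sqrt K$ on $E_J$ and maps $Z_J$ into the ball
of radius $L\sqrt j\,\rho\le1/(2\sqrt j)$. Now use~\eqref{eq:dec}.

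(ii) Take $j=\lfloor\ell/L^4\rfloor$, so that
$\ell/(2L)\le K\le2\ell/L$ and $\rho\lesssim1/\ell$. For a fixed unit
vector $z_0$ we have $\|Fz_0\|\le\frac32\sqrt\ell$ and
$\|(Fz_0)^-\|_1\ge\ell/3$, except with probability $e^{-\ell/C}$. Take a
union bound over the sets $Z_J$ and over $\frac1{24}$-nets, of size
$C^K$, of the unit spheres of the $E_J$. We get, for all $J$, all
$z_0\in E_J$ and all $z_1\in\mathrm{conv}\,Z_J$,
\[
 \|Fz_0\|\le2\sqrt\ell\,\|z_0\|,\qquad
 \|(Fz_0)^-\|_1\ge\ell\|z_0\|/4,\qquad \|Fz_1\|\le2\sqrt\ell\,\rho .
\]
Both claims follow from~\eqref{eq:dec}.

(iii) Keep this $j$ and fix one $J$. By the middle inequality above,
$F|_{E_J}$ has a left inverse $R$ of norm at most $4/\sqrt\ell$.
W.o.p.\ the columns $h_i$ of $H'^\dagger$ satisfy $\|h_i\|^2\le2/K$ and
$\|Fh_i\|\le2\sqrt\ell\|h_i\|$. The required left inverse is given by
$z=RFz+\sum_{i\notin I}(Hz)_i(h_i-RFh_i)$.
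\end{proof}

Let $d\in\U$ have optimal basis $B$ and optimal pair $(x^*,s^*)$. Put
$V=W^\perp+\R\bar c$. Let $S_\ell\subset N$ index the $\ell$ smallest
entries of $s^*_N$, and let $S'_\ell\subset B$ index the $\ell$ smallest
entries of $x^*_B$.

\begin{lemma}\label{l:reg}
Conditioned on $\U$, w.o.p.\ there are a positive multiple $g$ of $s^*$
and a linear form $\lambda$ on $V$ with the following properties. Write
$v=\lambda(v)g+v'$ and $\sigma(v)=\|v'\|_1/n$. Then, for all $v\in V$
and $L^4\le\ell\le n-m$:
\begin{enumerate}
\item[\rm(R1)] the $\ell$th smallest entry of $g_N$ is $\approx\ell/n$,
and $|\lambda(v)|\lesssim\|v\|_1/n$;
\item[\rm(R2)]
$\|v'_{S_\ell}\|\lesssim\sqrt\ell\,\sigma(v)+\|v_B\|_1/\sqrt\ell$ and
$\ell\sigma(v)\lesssim\|(v'_{S_\ell})^-\|_1+\|v_B\|_1$;
\item[\rm(R3)]
$\|v_J\|\le\|v_B\|_1/(2\sqrt\ell)+L^C\sqrt\ell\,\sigma(v)$ for all
$J\subset B$ with $|J|=\ell\le n/L^4$;
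\item[\rm(R4)]
$|\bar b\T v'|+|\bar c\T v'|\lesssim\|v'_{B\cup S_\ell}\|_1/\sqrt\ell$
and $|\bar b\T g|+|\bar c\T g|\lesssim1$;
\item[\rm(R5)] $1/C\le\|\bar c\|\le C$, \ $|\one\T\bar c|\le CL$, and
$\|s^*\|_1\gtrsim n$.
\end{enumerate}
In addition, typically $\|s^*\|_1\le CnL$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:sign} we may fix $B$, take $d$ unconditioned, and prove
the claims for $\su(d)$. The space $V$ of $d$ is uniform of dimension
$m+1$. Given $V$, the law of $(\bar b,\bar c)$ is invariant under the
orthogonal group of $V$. Realize $V$ as the range of a standard Gaussian
$n\times(m+1)$ matrix $H$ that is independent of $(\bar b,\bar c)$ given
$V$. For any vector $h$ determined by $H$ and by further independent
randomness, we then have w.o.p.
\begin{equation}\label{eq:ip}
 |\bar b\T h|+|\bar c\T h|\le CL\|h\|/\sqrt n .
\end{equation}

Let $\xi$ be a unit vector spanning $\ker H_B$. Then
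$s^B=\|\bar c\|^2H\xi/(\bar c\T H\xi)$, so
$\su_N=\pm\,\mathrm{sign}(H_N\xi)$. Take $g=|H\xi|$. Each $v\in\su V$
is uniquely of the form $\lambda g+\su Hz$ with $z\perp\xi$, and this
defines $\lambda(v)$.

The entries of $g_N$ are independent absolute values of standard
normals, which gives the first part of (R1). Lemma~\ref{l:gauss}(ii)
for $H_B$ and $H_N$, together with $\|H\|\le3\sqrt n$, shows that
$\|Hz\|_1\approx n\|z\|$ for all $z\in\R^{m+1}$. This gives the rest of
(R1), and also $\sigma(v)\approx\|z\|$.

Given $H_B$ and $H_N\xi$, the restriction of $H_N$ to $\xi^\perp$ is
standard Gaussian. Multiply each row $j\in S_\ell$ of $H$ by the sign of
$(H\xi)_j$ and resample its component along $\xi$. The resulting matrix
$F$ is standard Gaussian and independent of $H_B$, and
$v'_{S_\ell}=F(\pm z)$. So (R2) and (R3) follow from
Lemma~\ref{l:gauss}(i)--(ii). For (R4), apply~\eqref{eq:ip} to $H\xi$
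and to the images under $H$ of the columns of the left inverse in
Lemma~\ref{l:gauss}(iii).

The formula for $s^B$ and (R4) give $\|s^*\|_1\gtrsim\|g\|_1\gtrsim n$.
The value of $\one\T\bar c$ for $\su(d)$ is
$\su_N\T\bar c_N+\su_B\T\bar c_B$. The first term is $\Oh(L)$
by~\eqref{eq:ip}. Given $(W,\bar b)$, which determines $\su_B$, the
second is a centered normal of variance at most $1$. This proves (R5).
Finally, the cosine of the angle between $\bar c$ and $H\xi$ has
absolute value at least $1/(L\sqrt n)$ with probability $1-\Oh(1/L)$,
and then $\|s^B\|\le CL\sqrt n$.
\end{proof}

We call $d\in\U$ {\em regular} if (R1)--(R5) hold, with the constants
given by the lemma, and also hold with (P) and (D) exchanged.

\subsection{Shifted programs}

For $t,t'\in\R$ let
\[
 d(t,t')=(W,\gamma-h),\qquad h=tP_{W^\perp}\one+t'P_W\one .
\]
A pair $(x,s)$ satisfies the linear constraints of $d$ exactly when
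$(x-t\one,s-t'\one)$ satisfies those of $d(t,t')$. Put $\tau=1/(nL^2)$
and let $\mathcal G=(\tau n^{-3}\mathbb Z)^2\cap[-\tau,\tau]^2$.

\begin{lemma}\label{l:shift}
Typically the following hold.
\begin{enumerate}
\item[\rm(i)] For all $(t,t')\in\mathcal G$, the program $d(t,t')$ is in
$\U$ and is regular. If $0\le t,t'\le\tau/2$, its optimal pair $(p,q)$
has $\|p\|_1\approx\|q\|_1\approx n$.
\item[\rm(ii)] Every feasible pair of $d$ has
$\|x\|_1+\|s\|_1\lesssim n(1+x\T s)$. If $x\T s\le L^{-C}$, then
$\|x\|_1\approx\|s\|_1\approx n$.
\item[\rm(iii)] Every feasible pair of $d$ has
$\min\{\|x\|_1,\|s\|_1\}\lesssim n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\gamma$, and let $|t|,|t'|\le\tau$.
We have $n\|h\|^2\le L^{-4}$. If $d$ is regular, (R5) gives
$n|\gamma\T h|=n|t\one\T\bar b+t'\one\T\bar c|\le C/L$. Hence
$\varphi(\gamma\pm h)=(1+\Oh(1/L))\varphi(\gamma)$ for regular $d$.
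Translating $\gamma$ we obtain, for every event $\mathcal E$,
\begin{gather*}
 \Prob\{d\text{ regular},\ d(t,t')\in\mathcal E\}
   \le2\,\Prob\{\mathcal E\},\\
 \Prob\{d(\tau,\tau)\in\U\}\ge(1-C/L)\,\Prob\{\U\}.
\end{gather*}
If $d(\tau,\tau)$ has a feasible pair, so does $d(t,t')$ for all
$t,t'\le\tau$, and in particular so does $d$. By the second inequality,
typically all the programs on the grid are in $\U$. By the first and
Lemma~\ref{l:reg}, typically they are all regular and the optimal pair
of $d(\tau,\tau)$ has $1$-norm at most $CnL$.

Adding $\tau\one$ to both members of that pair gives a feasible pair
$(x^0,s^0)$ of $d$ with $x^0,s^0\ge\tau\one$ and gap at most $C\tau nL$.
For any feasible pair $(x,s)$ we have $x-x^0\perp s-s^0$, and so
\begin{equation}\label{eq:size}
 \tau(\|x\|_1+\|s\|_1)\le x\T s^0+s\T x^0\le x\T s+C\tau nL .
\end{equation}
This is the first claim of (ii). In (i), the pair $(p+t\one,q+t'\one)$
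is feasible for $d$, and its gap is at most $\tau/2$ times its $1$-norm.
So~\eqref{eq:size} and (R5) complete (i).

Now let $(p,q)$ be optimal for $d(-\tau,0)$. Then
$(x+\tau\one)\T(s-q)=p\T s\ge0$, whence
$x\T s+\tau\|s\|_1\ge\tau\|q\|_1\gtrsim\tau n$. Thus
$\|s\|_1\gtrsim n$ when $x\T s\le L^{-C}$ with $C$ large. The same holds
for $x$, and (ii) follows.

For (iii), let $\mathcal C\subset\R^2$ be the image of $V\cap\R^n_+$
under $v\mapsto(\bar c\T v/\|\bar c\|,\bar b\T v/\|\bar b\|)$. The law of
this convex cone is rotation invariant. Problem (D) minimizes the second
coordinate on the slice of $\mathcal C$ whose first coordinate is
$\|\bar c\|$. So $\U$ implies $\mathcal C\ne\{0\},\R^2$, and at least
half of the rotations of such a cone have a nonempty slice that is
bounded below. Therefore, typically, no boundary ray of $\mathcal C$ is
within angle $1/L$ of the vertical axis. If the dual feasible set is
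bounded, it follows that $|\bar b\T s|\le CL$ on it, and
\[
 \tau\|s\|_1\le s\T x^0=(s^0)\T x^0+\bar b\T(s-s^0)\lesssim1 .
\]
The same holds for the primal. Almost surely one of the two feasible
sets is bounded. Otherwise $W$ and $W^\perp$ would contain nonzero
nonnegative vectors, with disjoint supports of sizes at least $m+1$ and
$n-m+1$.
\end{proof}

\subsection{The bottleneck}

\begin{proposition}\label{pr:key}
There is a constant $C_0$ such that typically the following holds. Let
$k$ be an integer with $L^4\le k\le n^{2/3}L^{-C_0}$, and let
$\delta=k/n$. Let $(x,s)$ be a feasible pair with
\[
 x\T s\le L^{-C_0}\qquad\text{and}\qquad xs\le\delta^2\one .
\]
Then there are index sets $T,T'$ with
\begin{equation}\label{eq:small}
 \|s_T\|_1+\|x_{T'}\|_1\lesssim k\delta,\qquad
 \|s_T\|+\|x_{T'}\|\lesssim\sqrt k\,\delta,
\end{equation}
such that for all $\dx\in W$ and $\ds\in W^\perp$
\begin{equation}\label{eq:flat}
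 |x\T\ds|\lesssim\|\ds_T\|_1/\sqrt k,\qquad
 |s\T\dx|\lesssim\|\dx_{T'}\|_1/\sqrt k .
\end{equation}
\end{proposition}

\begin{proof}
We assume the conclusions of Lemma~\ref{l:shift}. The rest of the proof
is deterministic. Every estimate has a mirror image with (P) and (D)
exchanged, which we also use.

\smallskip\noindent{\em Step 1: the reference program.}
Let $G_1$ be the sum of the $x_is_i$ with $x_i<s_i$, and let
$G_2=x\T s-G_1$. Round $(G_1/\|s\|_1,G_2/\|x\|_1)$ down to
$(t,t')\in\mathcal G$. Then $0\le t,t'\lesssim x\T s/n\le\delta^2$, and
$t,t'\le\tau/2$ if $C_0$ is large. From now on $B$, $N$, $S_\ell$,
$S'_\ell$, $g$, $\lambda$, $\sigma$, $\bar b$ and $\bar c$ refer to
$d(t,t')$, and $(p,q)$ is its optimal pair. By Lemma~\ref{l:shift}(i),
$q$ is $g$ times a factor $\approx1$.

Put $\bar x=x-t\one$ and $\bar s=s-t'\one$. Since
$\bar x-p\perp\bar s-q$ and $\delta\ge1/n$,
\begin{equation}\label{eq:id}
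 q\T\bar x+p\T\bar s=\bar x\T\bar s
 =x\T s-t\|s\|_1-t'\|x\|_1+ntt'
 \lesssim n^{-3}+n\delta^4\lesssim k\delta^2 .
\end{equation}
Let $r$ be the least integer with $r\ge k$ and
$\|\bar s_B\|_1+\|\bar x_N\|_1\le r^2/n$. We have $r\lesssim n$, and our
aim is to show that $r\lesssim k$.

\smallskip\noindent{\em Step 2: consequences of $s\ge0$.}
Let $\hat q=\lambda(\bar s)g$, and let $\hat p$ be its primal
counterpart. By (R1), $|\lambda(\bar s)|\lesssim1$. Since
$\bar s'\ge-\hat q-t'\one$, we get
$\|(\bar s'_{S_\ell})^-\|_1\lesssim\ell^2/n$. The second part of (R2)
with $\ell=\min\{r,n-m\}$ yields $\sigma(\bar s)\lesssim r/n$. With the
first part of (R2) and $t'\le1/n$ we obtain
\begin{equation}\label{eq:dev}
 \|s-\hat q\|_1\lesssim r,\qquad
 \|(s-\hat q)_{S_\ell}\|\lesssim\frac{r\sqrt\ell}n+\frac{r^2}{n\sqrt\ell}.
\end{equation}
The primal form of (R3), for $J=S_\ell$, gives
$\|\bar x_{S_\ell}\|_1\le\frac12\|\bar x_N\|_1+L^C\ell r/n$. We absorb
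the term $\frac12\|\bar x_N\|_1$, do the same for $\bar s$, and use
$nt,nt'\lesssim k^2/n$. For $k\le\ell\le n/L^4$ this gives
\begin{equation}\label{eq:boot}
 \frac{r^2}n\lesssim\frac{\ell r}n+\|x_{N\setminus S_\ell}\|_1
   +\|s_{B\setminus S'_\ell}\|_1 .
\end{equation}

\smallskip\noindent{\em Step 3: a first bound.}
By~\eqref{eq:id}, $q\T x+p\T s\lesssim k\delta^2+n(t+t')\lesssim1$.
Since $q_j\gtrsim\ell/n$ on $N\setminus S_\ell$, the last two terms
of~\eqref{eq:boot} are $\lesssim n/\ell$. Taking
$\ell=\lceil n^{2/3}\rceil$ gives $r\lesssim n^{2/3}$. Now
$\one\T s\approx n$ and~\eqref{eq:dev} show that
$\lambda(\bar s)\approx1$. So $\hat q$ is $q$ times a positive factor
$\approx1$, and likewise for $\hat p$ and $p$.

\smallskip\noindent{\em Step 4: the sharp bound.}
Split $N$ into $S_r$ and the dyadic blocks $S_{2\ell}\setminus S_\ell$
for $\ell=r,2r,\dots$, truncating the last block. On such a block
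$\hat q_j\gtrsim\ell/n$, and $s-\hat q$ has $1$-norm $\lesssim\ell r/n$
by~\eqref{eq:dev}. Therefore
\begin{equation}\label{eq:rel}
 \sum_{j\in N}\min\{1,|s_j-\hat q_j|/\hat q_j\}\lesssim r .
\end{equation}
If $i\in B$ and $x_i<s_i$, then $x_i\le\delta$. So either
$\hat p_i\le2\delta$ or $|x_i-\hat p_i|\ge\hat p_i/2$. By the primal
forms of (R1) and~\eqref{eq:rel}, there are $\lesssim r$ such indices.
Hence
\[
 t\|\hat q\|_1\le G_1+t\|s-\hat q\|_1
 \le\sum_{j\in N}x_js_j+L^Cr\delta^2,
\]
and so $\hat q\T\bar x\ge\sum_{j\in N}x_j(\hat q_j-s_j)-L^Cr\delta^2$.

Let $e_j=(x_j\hat q_j-\delta^2)^+$. If $s_j\le\hat q_j$, the $j$th term
of the last sum is at least $e_j$. If $s_j>\hat q_j$, then $e_j=0$ and
the term is at least $-\delta^2\min\{1,(s_j-\hat q_j)/\hat q_j\}$.
By~\eqref{eq:rel},
\[
 \hat q\T\bar x\ge\sum_{j\in N}e_j-L^Cr\delta^2 .
\]
Insert this and its mirror image in~\eqref{eq:id}, using Step~3. We get
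$\sum_Ne_j\lesssim r\delta^2$. Consequently, by (R1),
\[
 \|x_{N\setminus S_k}\|_1
 \le\sum_{j\in N\setminus S_k}\frac{\delta^2+e_j}{\hat q_j}
 \lesssim n\delta^2+r\delta\lesssim\frac{kr}n .
\]
Now~\eqref{eq:boot} with $\ell=k$ reads $r^2\lesssim kr$. Thus
$r\lesssim k$.

\smallskip\noindent{\em Step 5: conclusion.}
Let $T=B\cup S_k$ and $T'=N\cup S'_k$. We know that
$\|\bar s_B\|_1\lesssim k\delta$ and $\sigma(\bar s)\lesssim\delta$. By
(R3), the $k$ largest entries of $|\bar s_B|$ have norm
$\lesssim\sqrt k\delta$. The others have norm at most
$\|\bar s_B\|_1/\sqrt k$. Moreover $\|s_{S_k}\|\lesssim\sqrt k\delta$ by
(R1) and~\eqref{eq:dev}. Since $t'\lesssim\delta^2$, this
proves~\eqref{eq:small}.

Let $v=\ds\in W^\perp$ and $\Theta=\|v'_T\|_1/\sqrt k$. We have
$\bar c\T v=0$. Also $\bar c\T g\approx1$, because
$\bar c\T q=\|\bar c\|^2$. So (R4) gives $|\lambda(v)|\lesssim\Theta$,
and then $|\bar b\T v|\lesssim\Theta$. By (R2),
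$\|v\|_1/n\lesssim|\lambda(v)|+\sigma(v)\lesssim\Theta$. Thus
\[
 |x\T v|=|\bar b\T v+t\one\T v|\lesssim\Theta .
\]
Finally,
$\Theta\le\|v_T\|_1/\sqrt k+|\lambda(v)|\,\|g_{S_k}\|_1/\sqrt k$. The
last term is $\lesssim\Theta k^{3/2}/n$, hence at most $\Theta/2$ when
$C_0$ is large. This proves~\eqref{eq:flat}.
\end{proof}

\subsection{Probabilities on the central path}

We turn to the upper bounds. Recall that $(x,s)\mapsto xs$ is a
homeomorphism from the set of positive feasible pairs, when nonempty,
onto the open positive orthant. The first lemma is standard.

\begin{lemma}\label{l:prox}
Let $(x,s)$ be the central pair for $\mu$. Suppose that the positive
feasible pair $\tilde x=x(\one+\epsilon)$, $\tilde s=s(\one+\epsilon')$
has $\|\tilde x\tilde s/\mu-\one\|\le1/3$. Then
$\|\epsilon\|,\|\epsilon'\|\le1/2$.
\end{lemma}

\begin{proof}
We have $\epsilon\perp\epsilon'$ and
$\|\epsilon+\epsilon'+\epsilon\epsilon'\|\le1/3$. So
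$\zeta=\|\epsilon+\epsilon'\|$ satisfies $\zeta-\zeta^2/2\le1/3$, which
excludes $\zeta=1/2$. Moving the products linearly from $\mu\one$ to
$\tilde x\tilde s$ shows that $\zeta<1/2$.
\end{proof}

\begin{lemma}\label{l:end}
There is a constant $C_1$ such that typically, at every pair in
$\N_2(1/4)$ with gap at most $1/(nL^{C_1})$, the set
$\{i:x_i/\|\bar b\|>s_i/\|\bar c\|\}$ is the optimal basis.
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{l:reg} shows that typically
$\min_i(x^*_i+s^*_i)\gtrsim1/n$ and $\sum_i1/(x^*_i+s^*_i)\lesssim n$.
We claim that typically all entries of $A_B^{-1}A_N$, which depends only
on $W$ and $B$, have absolute value $\lesssim1$. By Lemma~\ref{l:sign}
we may take $B$ fixed and $A$ Gaussian, with columns $a_j$. For
$j\in N$, \eqref{eq:chi} gives $\|A_B^{-1}a_j\|\le L\sqrt n$ with
probability $1-\Oh(1/L)$. Given $A_B$, this norm exceeds
$\|A_B^{-1}\|_F/2$ with probability at least $1/C$, by the
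Paley--Zygmund inequality. So $\|A_B^{-1}\|_F\le2L\sqrt n$ with
probability $1-\Oh(1/L)$. W.o.p.\ every $A_B^{-1}a_j$ has norm
$\lesssim\|A_B^{-1}\|_F$, and its direction is uniform. The claim
follows.

Follow the central path from $\mu=0$ upwards. As long as
$x_B\ge x^*_B/2$ and $s_N\ge s^*_N/2$, we have
$\|x_N\|_1+\|s_B\|_1\lesssim n\mu$. By the claim,
$\|x-x^*\|_\infty+\|s-s^*\|_\infty\lesssim n\mu$. For
$n\mu\le1/(nL^{C_1})$ and $C_1$ large, this is below
$\min_i(x^*_i+s^*_i)/L$. By continuity the bound therefore holds on the
whole range. Lemma~\ref{l:prox} finishes the proof.
\end{proof}

In the next two lemmas we use the solution as a coordinate in place of
part of the data, as in the Kac--Rice formula and in the work of Shub
and Smale~\cite{SS}.

\begin{lemma}\label{l:prof}
Typically, for every central pair with gap $G\in[n^{-2},n^{12}]$ there
are a set $B$ of size $m$, with complement $N$, and numbers
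$a,a'\gtrsim1$ with $aa'\approx1+G$ such that the following holds. For
$\ell\ge L^4$, the $\ell$th smallest entry of $x_B$ is
$\approx a\ell/n$, and that of $s_N$ is $\approx a'\ell/n$.
\end{lemma}

\begin{proof}
We first work with Gaussian triples. W.o.p.\ $\|\bar b\|\approx1$,
$\|c\|\approx\|\bar c\|\approx\sqrt n$, and the singular values of $A$
are $\approx\sqrt n$. By Lemma~\ref{l:prox} it suffices to treat $n^C$
fixed values of $\mu$, with consecutive ratios $1+1/n$. By
Lemma~\ref{l:shift}(ii) we may restrict attention to
$\|x\|,\|y\|,\|s\|\le n^C$.

Fix $\mu$ and put $s=\mu/x$. For fixed $A$, the map
$(x,y)\mapsto(b,c)=(Ax,A\T y+s)$ on $\{x>0\}$ parametrizes the data
that have a positive feasible pair. By the Cauchy--Binet formula its
Jacobian is $\sum_B\det(A_B)^2\prod_{j\in N}s_j/x_j$. So the law of
the central point on $\U$ is a sum of measures indexed by $B$. In the
coordinates $(x_B,s_N,y)$ these have densities
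\[
 \rho_B=(2\pi)^{-(m+n)/2}\,\E_A\Big[e^{-\|Ax\|^2/2-\|A\T y+s\|^2/2}
   \det(A_B)^2\Big].
\]
Rotate the rows of $A$ so that $A\T y=\|y\|h$, where $h$ is the first
row. For each other row the weight has mass $(1+\|x\|^2)^{-1/2}$, and it
turns that row into a centered Gaussian with covariance at most $I$. The
weighted mean of $\det(A_B)^2$ over these rows is then at most
$(m-1)!\,\|h\|^2$. Drop the factor $e^{-(h\T x)^2/2}$ and integrate over
$h$. With $Y=1+\|y\|^2$ we get
\[
 \rho_B\le\frac{(m-1)!}{(2\pi)^{(m+n)/2}}\,(1+\|x\|^2)^{-(m-1)/2}\,
 Y^{-n/2}e^{-\|s\|^2/(2Y)}\,(n+\|s\|^2).
\]

The Cauchy law on $\R^m$ is the law of a standard Gaussian vector
divided by an independent standard normal. Its density is
$\omega(1+\|\cdot\|^2)^{-(m+1)/2}$, and Legendre's duplication formula
gives $\omega^2\ge(m-1)!/(2\pi)^m$. Let $\psi$ be the probability
density under which $x_B$ and $y$ are independent Cauchy vectors and,
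given these, $s_N\sim N(0,YI)$. Then
\[
 \rho_B\le n^C\,\theta\,\psi,\qquad
 \theta=\Big(\frac{1+\|x_B\|^2}{1+\|x\|^2}\Big)^{(m-1)/2}\le1 .
\]
The set $\{x_B,s_N>0\}$ has $\psi$-measure $2^{-n}$. Under $\psi$
conditioned on this set, w.o.p.\ the ordered entries are as claimed,
with $a=\|x_B\|/\sqrt n\gtrsim1$ and
$a'=\|s_N\|/\sqrt n\gtrsim\sqrt n$. So the set where this fails, or
where $\theta<e^{-L^2}$, has $\rho_B$-measure at most
$2^{-n}e^{-L^2/C}$. Sum over $B$ and divide by
$\Prob\{\U\}=\binom nm2^{-n}$. We find that w.o.p.\ some $B$ has the
claimed entries and has $\theta\ge e^{-L^2}$.

The last inequality implies $\|x_N\|\lesssim a$. Some $j\in N$ has
$s_j\lesssim a'/n$, and so $n\mu=nx_js_j\lesssim aa'$. After rescaling
to the symmetric model we thus have $a,a'\gtrsim1$ and $aa'\gtrsim G$.
Lemma~\ref{l:shift}(ii)--(iii) gives $aa'\lesssim1+G$.
\end{proof}

\begin{lemma}\label{l:cond}
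Fix $\mu$. For $x>0$ and $\gamma\in\R^n$, put $w=x-\gamma$ and
$w'=\mu/x-\gamma$. Let $\mathcal E$ be a measurable set of triples
$(W,x,\gamma)$. Suppose that, whenever $w,w'$ are nonzero and
orthogonal, $\mathcal E$ has probability at most $\epsilon$ for $W$
uniform among the subspaces with $w\in W\perp w'$. Then, with $x$
central for $\mu$,
\[
 \Prob\{(W,x,\gamma)\in\mathcal E\mid\U\}\le n\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
Let $s=\mu/x$. For fixed $W$, the map
$x\mapsto\gamma=P_{W^\perp}x+P_Ws$ parametrizes $\U$ up to a null set.
By Laplace expansion its Jacobian is
$J=\sum_B\pi_B^2\prod_{j\in N}s_j/x_j$, where the $\pi_B$ are the
maximal minors of an orthonormal basis of $W^\perp$. So
\begin{equation}\label{eq:area}
 \Prob\{\U\cap\mathcal E\}=\int_{x>0}
 \E_W\big[\varphi(\gamma)\,\E(J\,1_{\mathcal E}\mid\gamma)\big]\,dx .
\end{equation}
For fixed $x$, fixing $\gamma$ amounts to fixing $w=P_W(x-s)$. Hence
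the conditional law of $W$ is the uniform law in the statement.

Under that law, $W^\perp$ is the row space of a matrix $\hat A$ whose
rows are $w'$ and $m-1$ standard Gaussian vectors of $\{w,w'\}^\perp$.
We have $\det(\hat A_B)^2=\pi_B^2\det(\hat A\hat A\T)$, and the two
factors are independent. Also $\det\hat A_B$ is distributed as a
constant times a standard Gaussian determinant of order $m-1$. The
fourth moment of the latter is $m(m+1)/2$ times the square of its
second moment. Therefore
$\E(\pi_B^4\mid\gamma)^{1/2}\le n\,\E(\pi_B^2\mid\gamma)$. By
Minkowski's inequality,
$\E(J^2\mid\gamma)^{1/2}\le n\,\E(J\mid\gamma)$. By Cauchy--Schwarz,
$\E(J1_{\mathcal E}\mid\gamma)\le n\sqrt\epsilon\,\E(J\mid\gamma)$.
Insert this in~\eqref{eq:area}.
\end{proof}

\begin{proposition}\label{pr:up}
Typically, at every pair in $\N_2(1/4)$ with gap
$G\in[1/(nL^{C_1}),n^{11}]$, the predictor direction satisfies
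\[
 \|\dx/x\|_\infty+\|\ds/s\|_\infty\lesssim\kappa^{1/2},\qquad
 \|\dx\,\ds\|\lesssim\mu\,\kappa^{3/2},
\]
where $\kappa=(n\min\{G,1\})^{1/2}$.
\end{proposition}

\begin{proof}
We first treat the central pair for a fixed $\mu$. Let
$X=\mathrm{diag}(x)$. Then $u=-\dx/x$ is the projection of $\one$ on
$X^{-1}W$, and $v=-\ds/s=\one-u$. Put
$k=\lceil L^4(1+\kappa)\rceil\approx\kappa$ and
$\delta=k/n\lesssim n^{-1/2}$. We want to show that
\begin{equation}\label{eq:uv}
 \|u\|_\infty\lesssim\sqrt k,\qquad\|uv\|\lesssim k^{3/2}.
\end{equation}

\smallskip\noindent{\em Step 1: reduction to an independent subspace.}
By Lemma~\ref{l:sign}, w.o.p.\ $\|\gamma\|_\infty\le L/\sqrt n$ and all
but $\eta n/4$ of the $|\gamma_j|$ exceed $1/(C\sqrt n)$. By
Lemma~\ref{l:cond} we may fix such a $\gamma$ and an $x$ as in
Lemma~\ref{l:prof}, and prove~\eqref{eq:uv} w.o.p.\ for
\[
 W=\R w+(\ker A\cap w'^\perp),
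\]
where $A$ is a new standard Gaussian $m\times n$ matrix with columns
$a_i$.

Divide $x,w$ by $a$ and $s,w'$ by $a'$. This does not change $u$. Now
$x_is_i\approx\delta^2$ and $w=x-\gamma/a$. Form $T'$ from $N$ by
removing the $k$ indices with smallest $s_j$ and adding the $2k$ indices
of $B$ with smallest $x_i$. Form $T$ from $B$ symmetrically. Then
$|T|=m+k$, $|T'|=n-m+k$, every index is in $T\cup T'$, and
\begin{equation}\label{eq:TT}
 \|s_T\|_r+\|x_{T'}\|_r\lesssim\delta k^{1/r}\qquad(r=1,2,\infty).
\end{equation}
We also have
\begin{equation}\label{eq:w}
 \|w_{T'}\|\gtrsim\delta\sqrt k+1/a .
\end{equation}
Indeed, suppose that $1/a\ge\delta\sqrt k$. At least $\eta n/4$ indices
of $T'$ have $x_j\lesssim\delta^2$ and
$|\gamma_j|/a\ge1/(Ca\sqrt n)\ge\delta^{3/2}/C$, and they give
$\|w_{T'}\|\gtrsim1/a$. Otherwise $\|\gamma\|_\infty/a\le L\delta^{3/2}$,
and $k$ indices of $T'$ with $x_j\gtrsim\delta$ give
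$\|w_{T'}\|\gtrsim\delta\sqrt k$.

Let $Q$ be the orthogonal projection on the range of $XA\T$, and let
$P=I-Q$. Put $\xi=w/x=\one-\gamma/(ax)$. Let $f$ and $f'$ be the unit
vectors along $Q\xi$ and $P(w'/s)$. The space $X^{-1}W$ contains
$\mathrm{range}(P)\cap f'^\perp$ and lies in $\mathrm{range}(P)+\R f$.
So the projection on it agrees with $P$ on $\{f,f'\}^\perp$, and
\begin{equation}\label{eq:rank2}
 u=P\one+\beta f+\beta'f',\qquad
 \beta^2+\beta'^2\le(\one\T f)^2+(\one\T f')^2 .
\end{equation}

\smallskip\noindent{\em Step 2: three estimates on $Q$.}
We claim that w.o.p.
\begin{equation}\label{eq:Q}
 Q_{ii}\lesssim\frac{x_i^2}{\delta^2},\qquad
 \|X^{-1}Q\|\lesssim\frac{\sqrt n}{\delta\sqrt k},\qquad
 \|Q\xi\|\gtrsim\sqrt k+\frac1{a\delta}.
\end{equation}
Let $z=XA\T y$ be any unit vector in the range of $Q$.
By~\eqref{eq:TT},
\[
 \|A_T\T y\|_1\le\|1/x_T\|\lesssim\sqrt k/\delta .
\]
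The vector $\zeta=A_{T\setminus\{i\}}^\dagger a_i$ has uniform direction,
and $\|\zeta\|^2\lesssim n/k$ by~\eqref{eq:chi}. So
$\|\zeta\|_\infty\lesssim k^{-1/2}$, and
$|z_i|\le x_i\|\zeta\|_\infty\|A_T\T y\|_1\lesssim x_i/\delta$. This is
the first estimate. Lemma~\ref{l:gauss}(ii), applied to $m-1$ rows of
$A_T\T$ and the remaining $k+1$ rows, gives
$k\|y\|\lesssim\|A_T\T y\|_1$. Since $\|X^{-1}z\|\le3\sqrt n\|y\|$, the
second estimate follows.

For the third, let $\hat w=w_{T'}/\|w_{T'}\|$. Let $y$ be the projection
of $A_{T'}\hat w$ on the $k$-dimensional space orthogonal to the columns
outside $T'$. Then $\|y\|\approx\sqrt k$, and $A\T y$ vanishes outside
$T'$. Given $y$ and those columns, $a_j\T y$ for $j\in T'$ is normal
with mean $\hat w_j\|y\|^2$ and variance at most $\|y\|^2$. Hence
\[
 \|XA\T y\|\lesssim k\|x_{T'}\|_\infty+\sqrt k\,\|x_{T'}\|
 \lesssim k\delta,\qquad \xi\T XA\T y=\|w_{T'}\|\,\|y\|^2 .
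\]
So $\|Q\xi\|\gtrsim\|w_{T'}\|/\delta$, and~\eqref{eq:w} applies.

\smallskip\noindent{\em Step 3: random signs.}
The law of $Q$ is invariant under conjugation by diagonal sign
matrices. We may thus insert independent random signs and use
Hoeffding's inequality. W.o.p.
\[
 |(Q\xi)_i|\lesssim\Big(\sum_jQ_{ij}^2\xi_j^2\Big)^{1/2}
 \le1+\frac{\|\gamma\|_\infty}a\|X^{-1}Q\|
 \lesssim1+\frac1{a\delta\sqrt k}.
\]
By~\eqref{eq:Q}, $\|f\|_\infty\lesssim k^{-1/2}$. In the same way,
$|(Q\one)_i|\lesssim\sqrt{Q_{ii}}\lesssim\min\{1,x_i/\delta\}$.

Next we show that $|\one\T f|\lesssim k$. This is trivial if $G\ge1$,
because then $k\ge\sqrt n$. If $G\le1$, then $a\approx1$. The
Hanson--Wright inequality~\cite{V} says that
$|\su\T M\su-\mathrm{tr}\,M|\le L^2\|M\|_F$ w.o.p., for a fixed matrix
$M$ and a uniform sign vector $\su$. It gives
\[
 |\one\T Q\xi|\lesssim n+\sum_j\frac{Q_{jj}|\gamma_j|}{x_j}
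 +\Big(\sum_j\frac{Q_{jj}\gamma_j^2}{x_j^2}\Big)^{1/2}\lesssim n .
\]
Here we used $Q_{jj}/x_j\lesssim\min\{x_j,s_j\}/\delta^2$
with~\eqref{eq:TT}, and $Q_{jj}/x_j^2\lesssim\delta^{-2}\le n^2$. Thus
$|\one\T f|\lesssim n\delta=k$.

By symmetry, the same estimates hold for $P$, $f'$ and $s$.
By~\eqref{eq:rank2}, the vector $z=u-P\one$ has $\|z\|\lesssim k$ and
$\|z\|_\infty\lesssim\sqrt k$. Moreover
$\|P\one\|_\infty,\|Q\one\|_\infty\lesssim1$ and
$\|(P\one)(Q\one)\|\lesssim\|\min\{x,s\}\|/\delta\lesssim\sqrt k$. Since
$uv=(P\one+z)(Q\one-z)$, we obtain~\eqref{eq:uv}.

\smallskip\noindent{\em Step 4: all pairs.}
We return to the original scaling. Typically~\eqref{eq:uv} holds on a
grid of values of $\mu$ with consecutive ratios $1+1/n$. Given a pair in
$\N_2(1/4)$, let $(x,s)$ be central for the nearest grid value. Then
Lemma~\ref{l:prox} applies and provides $\epsilon,\epsilon'$. Write the
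predictor direction at the given pair as $(-x\tilde u,-s\tilde v)$. Its
defining equation becomes
\[
 (\one+\epsilon')(\tilde u-u)+(\one+\epsilon)(\tilde v-v)
 =\epsilon u+\epsilon'v+\epsilon\epsilon'.
\]
After division by $\sqrt{(\one+\epsilon)(\one+\epsilon')}$, the two terms
on the left are orthogonal. Hence
$\|\tilde u-u\|+\|\tilde v-v\|\le C(1+\|u\|_\infty)\lesssim\sqrt k$. It
follows that $\|\tilde u\|_\infty,\|\tilde v\|_\infty\lesssim\sqrt k$
and $\|\tilde u\tilde v\|\lesssim k^{3/2}$.
\end{proof}

\subsection{Counting iterations}

\begin{proof}[Proof of Theorem~\ref{th:seg}]
Let $G=\varepsilon\|\bar b\|\|\bar c\|$. For the lower bounds we pass to
a subpath on which the gap goes from $G$ to $G/2$ and stays between
these values. Consider a segment of it, with endpoints
$(x\pm\dx,s\pm\ds)$. The gap changes along the segment by $2\theta G$,
where
\[
 \theta=|x\T\ds+s\T\dx|/G .
\]
It suffices to bound $\theta$ from above. Feasibility of the endpoints
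gives $|\dx|\le x$ and $|\ds|\le s$.

Suppose the segment lies in $\N^+(\Gamma)$. We may assume
$\Gamma\le2(n\varepsilon)^{1/3}$, since otherwise the bound is trivial.
Proposition~\ref{pr:key} then applies to the midpoint $(x,s)$ with
$k=\lceil\max\{L^4,\sqrt{\Gamma nG}\}\rceil$, and it gives
\begin{equation}\label{eq:theta}
 \theta\lesssim\frac{k^{3/2}}{nG}\lesssim\Gamma^{3/4}(nG)^{-1/4}.
\end{equation}

Suppose now that the segment lies in $\N_2(1/2)\subset\N^+(2)$. Then
$k\approx\sqrt{nG}$ and $\theta\lesssim k^{-1/2}$. Put $U=\dx/x$ and
$U'=\ds/s$. The vectors $xs$ and $xs(\one\pm U)(\one\pm U')$ are each
within distance $G/(2n)$ of their mean times $\one$, and
$xs\ge G\one/(4n)$. Taking their second and first differences gives
\[
 \|UU'\|\le4,\qquad |U+U'|\le4\theta\one+h\quad\text{with }\|h\|\le2 .
\]
We have $\max\{|U_i|,|U'_i|\}\le|U_i+U'_i|+|U_iU'_i|^{1/2}$. So
$|U|,|U'|\le4\theta\one+h'$ with $\|h'\|_4\le4$. By H\"older's
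inequality and~\eqref{eq:small},
\[
 \|\ds_T\|_1\le4\theta\|s_T\|_1+4\|s_T\|_1^{1/2}\|s_T\|^{1/2}
 \lesssim Gk^{-1/4},
\]
and likewise for $\dx_{T'}$. By~\eqref{eq:flat},
$\theta\lesssim k^{-3/4}\approx(nG)^{-3/8}$. This proves both lower
bounds.

By~\eqref{eq:step} and Proposition~\ref{pr:up}, a predictor step has
$\alpha\gtrsim\kappa^{-3/4}$. So the predictor-corrector method halves
the gap in $\lesssim\kappa^{3/4}$ iterations, which is the upper bound
for $\N_2(1/2)$. On the central path, the predictor direction is minus
the derivative of $(x,s)$ with respect to $\ln\mu$. By
Proposition~\ref{pr:up}, the path between the gaps $G$ and $G/2$ splits
into $\lesssim\kappa^{1/2}$ arcs, on each of which every coordinate
varies by a factor at most $1.1$. Their chords lie in
$\N^+(2)\cap\N^-(2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mty}]
Each iteration consists of two segments in $\N_2(1/2)$. So (i) follows
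from Theorem~\ref{th:seg} with $\varepsilon=L^{-C}$. As just seen, each
halving of a gap in $[1/(nL^{C_1}),n^{11}]$ takes
$\lesssim\kappa^{3/4}\le n^{3/8}$ iterations. After $\Oh(L)$ halvings,
Lemma~\ref{l:end} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:other}]
Let $\varepsilon=L^{-C}$ be as in Theorem~\ref{th:seg}.

(i) We use an observation in the spirit of~\cite{TY}. Along a Newton
step, the inequality of arithmetic and geometric means bounds the $i$th
product by
\[
 x_is_i\Big(1+\frac\alpha2\Big(\frac{\nu\mu}{x_is_i}-1\Big)\Big)^2 .
\]
This is at most $x_is_i$ if $x_is_i\ge\mu$, and at most
$\mu^2/(x_is_i)\le\Gamma\mu$ otherwise. As $\mu$ never increases, no
product ever exceeds $\Gamma$ times the initial $\mu$. So the part of
the trajectory with relative gap at least $\varepsilon/2$ lies in
$\N^+(2\Gamma/\varepsilon)$, and Theorem~\ref{th:seg} applies.

(ii) Take $G$ and $k$ as in~\eqref{eq:theta}; again we may assume
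$\Gamma\le2(n\varepsilon)^{1/3}$. Consider an arc with gaps in
$[G/2,G]$, parametrized by $[0,1]$. Each $x_is_i$ is a polynomial of
degree at most $2D$ with values in $[G/(2\Gamma n),\Gamma G/n]$. By
Markov's inequality for polynomials, its $j$th derivative is at most
$(8D^2)^j\Gamma G/n$ in absolute value on $[0,1]$. So it has no complex
zero within distance $1/(CD^2\Gamma^2)$ of $[0,1]$. Neither do its
factors $x_i$ and $s_i$, and hence their logarithmic derivatives are
$\Oh(D^3\Gamma^2)$. Apply Proposition~\ref{pr:key} to the tangent vector
at each point of the arc. The gap changes along the arc by
$\lesssim D^3\Gamma^2k^{3/2}/n\lesssim(D\Gamma)^3n^{-1/4}G$, and the
claim follows.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
{\em SIAM J. Appl. Algebra Geom.}, 2, 2018.
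\bibitem{AJPY} K.~Anstreicher, J.~Ji, F.~Potra, and Y.~Ye.
Probabilistic analysis of an infeasible-interior-point algorithm for
linear programming. {\em Math. Oper. Res.}, 24, 1999.
\bibitem{CC1} D.~Cheung and F.~Cucker. Solving linear programs with
finite precision: I. Condition numbers and random programs.
{\em Math. Program.}, 99:175--196, 2004.
\bibitem{CC2} D.~Cheung and F.~Cucker. Solving linear programs with
finite precision: II. Algorithms. {\em J. Complexity}, 22, 2006.
\bibitem{CC3} D.~Cheung and F.~Cucker. Solving linear programs with
finite precision: III. Sharp expectation bounds. arXiv:1105.2169, 2011.
\bibitem{DMS} J.-P. Dedieu, G.~Malajovich, and M.~Shub. On the curvature
of the central path of linear programming theory.
{\em Found. Comput. Math.}, 5, 2005.
\bibitem{DNT} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are
interior point methods? Klee--Minty cubes tighten iteration-complexity
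bounds. {\em Math. Program.}, 113, 2008.
\bibitem{DST} J.~Dunagan, D.~Spielman, and S.-H. Teng. Smoothed analysis
of Renegar's condition number for linear programming.
arXiv:cs/0302011, 2003.
\bibitem{FR} S.~Foucart and H.~Rauhut. {\em A Mathematical Introduction
to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{HB} P.~Huhn and K.~H. Borgwardt. Interior-point methods: worst
case and average case analysis of a phase-I algorithm and a termination
procedure. {\em J. Complexity}, 18, 2002.
\bibitem{JKZ} S.~Jiang, R.~Kyng, and G.~Z\"ocklein. Solving linear
programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
\bibitem{MTY} S.~Mizuno, M.~J. Todd, and Y.~Ye. On adaptive-step
primal-dual interior-point algorithms for linear programming.
{\em Math. Oper. Res.}, 18, 1993.
\bibitem{SS} M.~Shub and S.~Smale. Complexity of B\'ezout's theorem II:
volumes and probabilities. In {\em Computational Algebraic Geometry}.
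Birkh\"auser, 1993.
\bibitem{SSZ} G.~Sonnevend, J.~Stoer, and G.~Zhao. On the complexity of
following the central path of linear programs by linear extrapolation
II. {\em Math. Program.}, 52, 1991.
\bibitem{TY} M.~J. Todd and Y.~Ye. A lower bound on the number of
iterations of long-step primal-dual linear programming algorithms.
{\em Ann. Oper. Res.}, 62, 1996.
\bibitem{V} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{W} S.~J. Wright. {\em Primal-Dual Interior-Point Methods}.
SIAM, 1997.
\end{thebibliography}
}

\end{document}
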